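# Optimal Non-Convex Rates of Sparsified Differential-Coded DGD: $T^{-2/3}$ with Nonnegative Step-Sizes and $T^{-3/4}$ with Nonnegative Gradient Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Liu, Zhu and Bentley proposed differential-coded decentralized gradient descent (DC-DGD) and gave an $O(T^{-2/3})$ rate for the squared gradient norm when the compressor's signal-to-noise ratio (SNR) exceeds a network-dependent threshold. We determine how far schedules shared by all nodes can improve this rate. We consider smooth non-convex objectives of unrestricted dimension, with a gradient bound that is not too small, and independent Bernoulli sparsifiers of any fixed finite SNR above the threshold. On every connected network: i) the exponent $2/3$ is optimal among all nonnegative step-size schedules, although lossless DGD attains $O(\log T/T)$; ii) storing one gradient and applying it gradually improves the rate to $O(T^{-3/4})$; and iii) the exponent $3/4$ is optimal among all nonnegative combinations of past local gradients, including momentum buffers. The lower bounds hold even for bounded schedules chosen after seeing all the compression noise. For vertex-transitive weights, a fixed SNR margin and high accuracy, our bounds also match in the spectral gap, the network size and the SNR.

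## I. Introduction

In network-distributed optimization, $N$ nodes minimize the average of their local objectives while communicating only with their neighbors. Decentralized gradient descent (DGD) [2] does so by exchanging a full decision vector in every round, which is expensive in high dimension. The DC-DGD algorithm of Zhang et al. [1] sends a compressed increment instead. As the iterates settle, the increments shrink, and so does the compression noise. Zhang et al. use this self-noise-reduction effect to obtain the usual guarantee of DGD: $O(\epsilon^{-3})$ rounds to reach gradient norm $\epsilon$.

However, that guarantee is not the best that DGD can do. If the step-size is zero in most rounds, the nodes nearly agree whenever a gradient is used, and $O(\epsilon^{-2}\log(1/\epsilon))$ rounds suffice. This raises the question of whether differential coding remains free once both methods are tuned as well as possible.

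We show that it does not. Let $L$, $D$ and $\Delta$ bound the smoothness, the local gradients and the initial suboptimality. Our lower bounds assume $D^2\ge L\Delta$, unrestricted dimension, a schedule shared by all nodes, and the sparsifier of [1, Example 1] with independent masks. Our upper bounds assume the SNR condition of [1] and errors that are uncorrelated across nodes. The main results are as follows.

- **Step-sizes cannot improve the exponent.** On every connected network and at every finite SNR, DC-DGD with nonnegative step-sizes needs $\Omega(\epsilon^{-3})$ rounds. Thus dropping any fixed fraction of the coordinates, however small, makes it polynomially slower than tuned DGD.

- **Gradient memory gives exactly $\epsilon^{-8/3}$.** We design a schedule that stores one gradient per node and needs $O(\epsilon^{-8/3})$ rounds. No nonnegative combination of past gradients achieves a smaller order.

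- **The network dependence is sharp under symmetry.** Consider vertex-transitive weights with spectral gap $\rho$, and an SNR $\eta$ with a fixed margin above the threshold. For small $\epsilon$, the two complexities have orders
$$\frac{L\Delta D}{\rho\,\epsilon^{3}}\qquad\text{and}\qquad\frac{L\Delta D^{2/3}}{(\eta N\rho^2)^{1/3}\,\epsilon^{8/3}}.$$

Section II discusses earlier work. Section III states the results and proves the lower bounds. Section IV presents the new schedule and proves the upper bounds. Section V concludes.

## II. Related Works

*1) Differential-Coded DGD:* With exact gradients, DCD-PSGD [3] follows the same recursion as DC-DGD. The analyses in [1], [3] are upper bounds for particular step-sizes, and a momentum version was tested experimentally in [4]. We know of no earlier lower bound for this recursion over all schedules, and no earlier $T^{-3/4}$ guarantee for it.

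*2) Methods with More Consensus or More State:* Repeating the consensus step is a known way to remove the bias of DGD [5], [6], and Theorem 3(c) is a version of that idea. It also helps under compression [7] when the gossip step preserves the network average, as in CHOCO [8]. BEER [9] attains $O(1/T)$ with gradient tracking and separate exact and compressed copies. Our lower bounds do not apply to these methods. They measure what DC-DGD pays for keeping only the compressed copy.

*3) Lower Bounds:* Jakovetić et al. [5] prove an $\Omega(T^{-2/3})$ bound on the objective gap of lossless DGD, for convex objectives and power-law step-sizes. Koloskova et al. [10] give a strongly convex lower bound for constant step-sizes. Michelusi [11] optimizes upper bounds over multi-stage schedules with bounded additive noise, leaving consensus-only rounds and signal-dependent noise open. Algorithm-independent bounds such as [12] have order $\epsilon^{-2}$ for exact gradients. None of these results separates DC-DGD from DGD.

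Our construction borrows the chain of Carmon et al. [13], the smooth progress indicator of Arjevani et al. [14], and the division of a chain between two nodes from Arjevani and Shamir [15]. It is also close in spirit to the bounds of Drori and Shamir [16] for SGD with adaptive step-sizes. In their setting, the noise level is imposed from outside, whereas here the schedule controls it. The new ingredients are a gate that disagreement or noise closes, and a bound on how quickly DC-DGD can reopen it.

## III. Differential-Coded Decentralized Gradient Descent with General Schedules

We formulate the problem in Section III-A and describe the algorithm in Section III-B. The results are in Section III-C, and the lower bounds are proved in Section III-D.

### A. Problem Formulation

There are $N\ge2$ nodes, and the goal is to find a stationary point of $f=\frac1N\sum_i f_i$. The consensus matrix $W$ is symmetric, nonnegative and doubly stochastic, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N>-1$. We write
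$$Q=I-W,\qquad \rho=1-\lambda_2,\qquad \beta=\max\{|\lambda_2|,|\lambda_N|\}.$$
We call $W$ *walk-regular* if every power of $W$ has constant diagonal. Vertex-transitive weights, such as the usual ones on rings, tori and hypercubes, have this property.

For a stacked vector $x=(x_i)_i$, let $\bar x$ be the average, $x^\perp=(x_i-\bar x)_i$, and $\|x\|_N^2=\frac1N\sum_i\|x_i\|^2$. The corresponding inner product is $\langle\cdot,\cdot\rangle_N$.

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz and has norm at most $D$. The function $f$ attains its minimum, and $f(0)-\min f\le\Delta$. The dimension is arbitrary.

This is the assumption of [1], with $f$ normalized as an average.

**Definition 1 (SNR constraint).** A compressor $\mathcal C$ has SNR $\eta$ if, given the past, its error $\mathcal C(d)-d$ has mean zero and second moment at most $\|d\|^2/\eta$. We require errors at different nodes to be conditionally uncorrelated.

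The *sparsifier* multiplies each coordinate by a mask that equals $1/p$ with probability $p\in(0,1)$ and zero otherwise. Masks are independent across coordinates, nodes and rounds. It satisfies Definition 1 with equality for $\eta=p/(1-p)$. Throughout,
$$Z=D/\epsilon,\qquad \nu=1/(\eta N).$$

### B. The DC-DGD Algorithm and Its Schedules

A *schedule* is an array $(a_{t,s})_{0\le s\le t<T}$. Starting from $x_{i,0}=0$, the nodes run
$$d_{i,t}=-(Qx_t)_i-\sum_{s\le t}a_{t,s}\nabla f_i(x_{i,s}),\qquad x_{i,t+1}=x_{i,t}+\mathcal C(d_{i,t}).\tag{1}$$
We put $\alpha_t=\sum_s a_{t,s}$ and distinguish two families.

- A *step-size schedule* has $a_{t,s}=0$ for $s<t$. Then (1) is exactly DC-DGD with step-sizes $\alpha_t$.
- A *memory schedule* is any schedule with all $a_{t,s}\ge0$. This includes delayed gradients and momentum buffers with nonnegative time-varying coefficients.

**Definition 2 (Blocked family).** A family of schedules is *blocked for $T$ rounds* if, for every $A<\infty$, there is an instance satisfying Assumption 1 with the following property. With probability at least $3/4$ over the sparsifier masks, simultaneously for all schedules in the family with $|a_{t,s}|\le A$,
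$$\|\nabla f(x)\|\ge2\epsilon\quad\text{for every }x\in\operatorname{span}\{x_{i,t}:i\le N,\ t\le T\}.$$

Because the statement is simultaneous, it covers line searches, adaptive rules, and schedules chosen in hindsight. It also covers every averaging or extrapolation of the iterates. In our construction, $A$ affects only the dimension.

### C. Main Theoretical Results

The first result applies to every network.

**Theorem 1.** *For every $W$ and $p\in(0,1)$ there are $c,C>0$, depending only on $W$ and $p$, such that the following hold whenever $D^2\ge L\Delta\ge C\epsilon^2$.*

*(a) Nonnegative step-size schedules are blocked for every $T\le c\,L\Delta\,\epsilon^{-2}Z$.*

*(b) Memory schedules are blocked for every $T\le c\,L\Delta\,\epsilon^{-2}Z^{2/3}$.*

Under symmetry, the constants become absolute, and part (a) extends to negative step-sizes.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following hold for every walk-regular $W$, every $p\in(0,1)$, and $D^2\ge L\Delta\ge C\epsilon^2$.*

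*(a) Step-size schedules of arbitrary signs are blocked for every*
$$T\le c\,\frac{L\Delta}{\epsilon^2}\min\Big\{\frac Z\rho,\ \nu Z^2\Big\}.$$

*(b) Memory schedules are blocked for every*
$$T\le c\,\frac{L\Delta}{\epsilon^2}\min\Big\{\frac Z\rho,\ \Big(\frac{\nu Z^2}{\rho^2}\Big)^{1/3}\Big\}.$$

For the upper bounds, define the SNR margin
$$\delta=\min\{1,\ 2-(1+1/\eta)(1-\lambda_N)\}.$$
The inequality $\delta>0$ is exactly the condition $\eta>(1-\lambda_N)/(1+\lambda_N)$ of [1]. A schedule *succeeds in $T$ rounds* if $\min_{t\le T}\mathbb E\|\nabla f(\bar x_t)\|^2\le\epsilon^2$ on every instance satisfying Assumption 1.

**Theorem 3.** *Let $W$ be any consensus matrix, let the compressor satisfy Definition 1 with $\delta>0$, and let $\epsilon^2\le\min\{D^2,L\Delta\}$. The following hold with absolute implied constants.*

*(a) A constant step-size succeeds in $O\big(L\Delta Z/(\delta\rho\epsilon^2)\big)$ rounds.*

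*(b) A memory schedule that stores one gradient per node succeeds in*
$$O\Big(\frac{L\Delta}{\delta\epsilon^2}\Big[\Big(\frac{\nu Z^2}{\rho^2}\Big)^{1/3}+\frac{\log(3Z)}{\rho}\Big]\Big)\ \text{rounds}.$$

*(c) Without compression, a nonnegative step-size schedule succeeds in $O\big(L\Delta\log(3Z)/((1-\beta)\epsilon^2)\big)$ rounds.*

Part (a) has the rate given in [1]; we prove it to obtain the dependence on the parameters. A schedule in a blocked family cannot succeed, since $\frac34(2\epsilon)^2>\epsilon^2$. The three theorems therefore give the following.

**Corollary 1.** *Fix $W$, a sparsifier with $\delta>0$, and $D^2\ge L\Delta$. As $\epsilon\to0$, the least number of rounds needed to succeed is $\Theta(\epsilon^{-3})$ for nonnegative step-size schedules and $\Theta(\epsilon^{-8/3})$ for memory schedules. If $W$ is walk-regular and $\epsilon$ is sufficiently small, these numbers equal the two expressions in Section I up to factors depending only on $\delta$.*

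The exponent $8/3$ has a simple explanation. On our instances, a gradient is useful only when it is evaluated near consensus. Applying it with total weight $1/L$ over $\tau$ rounds drives the nodes a distance of about $D/(L\rho\tau)$ apart. Differential coding must transmit this excursion and the return from it. Doing so leaves noise of variance about $\nu D^2/(L^2\rho^2\tau^3)$ in the network average, where consensus steps cannot remove it. Keeping this variance below $\epsilon^2/L^2$ requires $\tau^3\gtrsim\nu Z^2/\rho^2$.

### D. Proofs of the Lower Bounds

We build a gated chain, reduce the algorithm to a limit process, and then bound the time that this process needs to cross a few links.

**The gated chain.** Fix a $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $\chi'>0$ on $(0,1)$. Put
$$\Psi(a)=\chi(a-2),\qquad \Phi(b)=\chi\Big(\frac{b+4}{8}\Big),\qquad \ell(a,b)=\Psi(-a)\Phi(-b)-\Psi(a)\Phi(b).$$
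Then $|\ell|\le1$, both partial derivatives of $\ell$ are nonpositive, and $\ell(a,b)=0$ when $|a|\le2$.

For $u\in\mathbb R^K$, with the convention $u_0=3$, and for $w$ in any Euclidean space, define
$$\Theta_k(u)=\chi\Big(1-\sum_{j\ge k}\chi(|u_j|-1)\Big),\qquad \theta(w)=\chi(\|w\|-1).$$
For a set of links $J\subseteq\{1,\dots,K\}$, let
$$H_J(u,w)=\sum_{k\in J}\big[1-\theta(w)\Theta_k(u)\big]\,\ell(u_{k-1},u_k)+\theta(w)+\sqrt{1+\|w\|^2}.$$
This function depends on $w$ only through $r=\|w\|$. We write $H_{\rm all}$, $H_{\rm odd}$ and $H_{\rm even}$ for the corresponding choices of $J$.

**Lemma 1.** *There are absolute constants $B\ge1$ and $c_0>0$ such that:*

*(i) $\nabla H_J$ is $B$-Lipschitz and has norm at most $B\sqrt K$.*

*(ii) $\nabla_wH_J=\mu_J(u,r)\,w$, where $\mu_J$ is continuous and*
$$(1+r^2)^{-1/2}\le\mu_J\le B/\max\{1,r\}.$$
*The first inequality is an equality for $r\ge2$.*

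*(iii) Each $H\in\{H_{\rm all},\,H_{\rm odd}+H_{\rm even}\}$ attains its minimum and satisfies $H(0)-\min H\le K$. Moreover, $\|\nabla H\|\ge c_0$ wherever $u_K=0$.*

*(iv) If $|u_j|\le1$ for all $j\ge k$, then $\partial_jH_J=0$ for $j>k$, and $|\partial_kH_J|\le B\,\mathbf 1\{k\in J,\ r<2\}$.*

*Proof.* The function $R_k=\sum_{j\ge k}\chi(|u_j|-1)$ is nonnegative, and its Hessian has norm at most $\|\chi''\|_\infty$. Hence $\|\nabla R_k\|^2\le2\|\chi''\|_\infty R_k$. The derivatives of $\Theta_k$ vanish unless $R_k<1$, so its gradient and Hessian are bounded by absolute constants.

Let $\Gamma_J=\sum_{k\in J}\Theta_k\,\ell(u_{k-1},u_k)$. At a given $u$, let $k-1\ge0$ be the last index with $|u_{k-1}|\ge2$. Terms with larger index than $k$ vanish near $u$. For $i<k$, the function $\Theta_i$ and all its derivatives vanish at $u$. Thus at most one term contributes. It follows that $|\Gamma_J|\le1$, and that the gradient and Hessian of $\Gamma_J$ are bounded by absolute constants.

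The ungated chain has bounded partial derivatives and a tridiagonal Hessian with bounded entries. The two radial functions have bounded gradients and Hessians. This proves (i). Part (ii) follows from
$$\mu_J=(1+r^2)^{-1/2}+\chi'(r-1)(1-\Gamma_J)/r.$$

For (iii), $H_J$ is coercive in $w$ and is unchanged when each $u_j$ is clipped to $[-4,4]$. Also $H_J(0)\le1$ and $H_J\ge1-|J|$. This gives the first two claims. If $r\ge1$, then (ii) gives $\|\nabla_wH\|\ge1/\sqrt2$. If $r\le1$, then $\theta=0$. Taking the first $k$ with $|u_k|<3$, we have $|u_{k-1}|\ge3$, so $-\partial_kH\ge\min_{[-3,3]}\Phi'>0$.

Under the hypothesis of (iv), we have $\Theta_k=1$ and $\partial_j\Theta_i=0$ for all $i$ and all $j\ge k$. The links after $k$ vanish near $u$. The only remaining derivative is $(1-\theta)\,\partial_2\ell(u_{k-1},u_k)$, when $k\in J$. ∎

**The instances.** The variable is $(U,V)\in\mathbb R^{K\times n}\times\mathbb R^{l\times n}$, with the Frobenius norm. For a parameter $z>0$, let
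$$\hat f_i(U,V)=H_i\big(U\mathbf 1/\sqrt n,\ V\big)-z\,\big\langle g_i,\ V\mathbf 1/\sqrt n\big\rangle .$$

- *For Theorem 1,* take $H_1=H_{\rm odd}$, $H_2=H_{\rm even}$, and $H_i=0$ for $i\ge3$. Let $l=1$, $q=(1,-1,0,\dots,0)^\top$, $g=Qq$ and $c_1=c_0/N$.
- *For Theorem 2,* take every $H_i=H_{\rm all}$, and let $l=N$ and $c_1=c_0$. The projector onto the $\lambda_2$-eigenspace is a polynomial in $W$, so it has constant diagonal and its columns have equal norms. Let $q_i$ be its normalized $i$-th column, and put $g=q$. Then $Qq=\rho q$.

In both cases $\sum_ig_i=0$ and $\|g_i\|\le2$. Set
$$\gamma=\frac{2\epsilon}{c_1},\qquad K=\Big\lfloor\frac{L\Delta}{4B^2\gamma^2}\Big\rfloor,\qquad z=\frac{D}{4\gamma},\qquad f_i(x)=\frac{B\gamma^2}{L}\,\hat f_i\Big(\frac{Lx}{B\gamma}\Big).$$
By Lemma 1, these functions satisfy Assumption 1. In particular, $\|\nabla f_i\|\le\gamma(B\sqrt K+2z)\le D$, because $D^2\ge L\Delta$. Moreover, $\|\nabla f\|\ge2\epsilon$ wherever the last row of $U$ vanishes.

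The sparsifier commutes with scaling, so we may run (1) on the $\hat f_i$, with all weights multiplied by $L/B$. By increasing $C$ in the theorems, we may assume that $K$ and $z$ exceed any required constant.

**The limit process.** In the remaining lower-bound proofs, the norm of a random vector in this process is its $L^2$ norm. Fix a schedule. Starting from zero, define deterministic vectors $u_{i,t}\in\mathbb R^K$ and random vectors $w_{i,t}\in\mathbb R^l$ by
$$
\begin{aligned}
u_{i,t+1}&=\sum_jW_{ij}u_{j,t}-\sum_{s\le t}a_{t,s}\nabla_uH_i(u_{i,s},r_{i,s}),\\
b_t&=-Qw_t+\alpha_tz\,g-P_t,\qquad P_{i,t}=\sum_{s\le t}a_{t,s}\,\mu_{i,s}w_{i,s},\\
w_{i,t+1}&=w_{i,t}+\mathcal C(b_{i,t})=w_{i,t}+b_{i,t}+\xi_{i,t}.
\end{aligned}\tag{2}
$$
Here $r_{i,t}=\|w_{i,t}\|$, and $\mu_{i,t}$ is the coefficient of Lemma 1(ii) at $(u_{i,t},r_{i,t})$. It is zero if $H_i=0$.

The errors $\xi_{i,t}$ are mutually orthogonal. Each is orthogonal to everything determined before the masks of round $t$, and $\|\xi_{i,t}\|^2=\|b_{i,t}\|^2/\eta$. We also have $\|P_{i,t}\|\le B\sum_s|a_{t,s}|$.

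Let $t_0=0$. Let $t_k$ be the first time at which some node's $u_{i,t}$ has a coordinate of index at least $k$ exceeding $1/2$ in magnitude, with $t_k=\infty$ if there is no such time. Call round $s$ *$k$-open* if $r_{i,s}<2$ at some node $i$ that holds link $k$.

**Lemma 2.** *(i) If $t_k\le T$, then $t_k>t_{k-1}$ and*
$$\sum_{t_{k-1}\le s\le t<t_k}|a_{t,s}|\,\mathbf 1\{s\text{ is }k\text{-open}\}\ \ge\ \frac1{2B}.\tag{3}$$
*In particular, there is a $k$-open round $o_k\in[t_{k-1},t_k)$.*

*(ii) If $t_{K-1}>T$ for every schedule in a family, then that family is blocked for $T$ rounds.*

*Proof.* By Lemma 1(iv), gradients evaluated before time $t_{k-1}$ vanish in all coordinates $j\ge k$. Those coordinates are therefore zero up to and including time $t_{k-1}$. Hence $t_k>t_{k-1}$, and the coordinate that exceeds $1/2$ at time $t_k$ is the $k$-th. Multiplication by $W$ does not increase its largest magnitude over the nodes. Lemma 1(iv) now gives (3).

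For (ii), fix $A$. In the actual recursion with $n$ columns, temporarily replace the values of $\nabla_uH_i$ and $\mu_i$ in each round by free parameters. The columns of the iterates, multiplied by $\sqrt n$, then become independent and identically distributed random polynomials in these parameters and the weights. Their law does not depend on $n$, and their coefficients are bounded.

Consequently, the statistics $U_{i,t}\mathbf 1/\sqrt n$ and $\|V_{i,t}\|_F^2$ are polynomials whose finitely many coefficients are averages of $n$ bounded i.i.d. variables. By the strong law of large numbers, they converge to their expectations almost surely, uniformly on bounded parameter sets.

The true parameters in round $t$ are bounded continuous functions of the statistics in round $t$. These statistics depend only on parameters from earlier rounds. Induction on $t$, using uniform continuity on compact sets, shows that the actual statistics converge to $u_{i,t}$ and $r_{i,t}^2$. The convergence is almost sure and uniform over all schedules bounded by $A$.

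For large $n$, with probability at least $3/4$, coordinate $K-1$ of $U_{i,t}\mathbf 1/\sqrt n$ thus has magnitude at most $1$ for all nodes, all $t\le T$, and all these schedules in the family. On this event, the last row of every $U_{i,t}$ is zero, by induction: Lemma 1(iv) makes the last row of each gradient zero, and the sparsifier preserves zeros. The same row vanishes throughout the span of the iterates. ∎

**Noise in a window.** Let $y_t=\|b_t\|_N$. For a window $[\sigma,\sigma')$ of length $\tau$, define the following sums over the window:
$$S=\sum_t\alpha_t,\qquad Y^2=\sum_ty_t^2,\qquad X=1+\sum_t\|\bar P_t\|.$$
Averaging (2) over the nodes gives
$$\bar w_{t+1}=\bar w_t-\bar P_t+\bar\xi_t,\qquad \Big\|\sum_t\bar\xi_t\Big\|=\sqrt\nu\,Y.\tag{4}$$
If $\|\bar w_\sigma\|,\|\bar w_{\sigma'}\|\le R$, the triangle inequality and orthogonality yield
$$\sqrt\nu\,Y\le2R+X,\qquad \|\bar w_t\|\le3R+2X\quad(\sigma\le t\le\sigma').\tag{5}$$
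For a memory schedule and a window containing some interval $[t_k,t_{k+1})$, inequality (3) also gives
$$1\le2BS,\qquad X\le1+BS\le3BS.\tag{6}$$

*Proof of Theorem 1.* Here $c$ and $C$ denote positive constants that depend only on $W$ and $p$ and may change from line to line. Suppose $t_{K-1}\le T$.

*Step 1: Disagreement follows the step-size.* We have $b_t=-Q(w_t-\alpha_tzq)-P_t$ and $\bar q=0$. Inverting $Q$ on vectors of average zero gives
$$\|w_{i,t}-\bar w_t-\alpha_tzq_i\|\le C(y_t+\alpha_t).\tag{7}$$

*Step 2: An open gate requires an earlier quiet round.* We claim that
$$r_{i,o}<2\ \text{ and }\ o\ge N\quad\Longrightarrow\quad r_{i,o-N}+y_{o-N}\le C.\tag{8}$$
Orthogonality gives $r_{i,t+1}^2=\|w_{i,t}+b_{i,t}\|^2+\|b_{i,t}\|^2/\eta$. Hence $\|b_{i,t}\|\le\sqrt\eta\,r_{i,t+1}$ and $r_{i,t}\le(1+\sqrt\eta)\,r_{i,t+1}$. Both quantities are therefore at most $C$ for $o-N\le t<o$.

For distinct nodes $j$ and $j'$, recursion (2) gives $\mathbb E[b_{j,t+1}\xi_{j',t}]=W_{jj'}\|\xi_{j',t}\|^2$. By Cauchy–Schwarz,
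$$\|b_{j,t+1}\|\ge W_{jj'}\|b_{j',t}\|/\sqrt\eta .$$
Apply this along a path of length at most $N-1$ from any node to $i$, starting at time $o-N$. This bounds every component of $b_{o-N}$ and proves (8).

*Step 3: Bounds within a window.* Take an odd $k\ge2N+1$ with $k'=k+2N+1\le K-1$. Put $\sigma=o_k-N$ and $\sigma'=o_{k'}-N$. Since the $t_j$ strictly increase, this window contains $[t_k,t_{k+1})$. Its length satisfies $\tau\le t_{k'}-t_{k-1}$.

Node 1 holds link $k$, and node 2 holds link $k'$. By (7) and (8),
$$\|\bar w_\sigma+\alpha_\sigma z\|\le C(1+\alpha_\sigma),\qquad \|\bar w_{\sigma'}-\alpha_{\sigma'}z\|\le C(1+\alpha_{\sigma'}).$$
By (4), $|\mathbb E\bar w_{\sigma'}-\mathbb E\bar w_\sigma|\le X$. Since $z$ is large, these inequalities imply $z(\alpha_\sigma+\alpha_{\sigma'})\le CX$. It follows that $\|\bar w_\sigma\|$, $\|\bar w_{\sigma'}\|$ and all $r_{i,\sigma}$ are at most $CX$.

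Now (5) gives $Y\le CX$ and $\|\bar w_t\|\le CX$ throughout the window. Summing the increments in (2), and then using (7), we obtain, for $i\in\{1,2\}$ and $t$ in the window,
$$r_{i,t}\le C\sqrt\tau\,X,\qquad \alpha_tz\le C(r_{i,t}+X).\tag{9}$$

*Step 4: Memory schedules.* By (9) and (6),
$$zS\le C\tau^{3/2}X\le C\tau^{3/2}S.$$
Hence $\tau\ge cz^{2/3}$.

*Step 5: Step-size schedules.* We show that $\tau\ge cz$, so we may assume $\tau\le z$. For $i\in\{1,2\}$, put $F_i=\mu_{i,t}w_{i,t}$. For every $a\ge0$,
$$a\|F_i-q_i\|\le4B\big(1+\|w_{i,t}-aq_i\|\big).\tag{10}$$
If $r_{i,t}<2$, this follows from $a\le2+\|w_{i,t}-aq_i\|$ and $\|F_i\|\le B$. Otherwise $F_i=w_{i,t}/\sqrt{1+r_{i,t}^2}$, so
$$a(F_i-q_i)=(w_{i,t}-aq_i)+\Big(a-\sqrt{1+r_{i,t}^2}\Big)F_i .$$
The last term has norm at most $1+\|w_{i,t}-aq_i\|$, which proves (10).

Take $a=\alpha_tz$. By (7) and (9), the right side of (10) is at most $CX$. Since $q_1+q_2=0$,
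$$\|\bar P_t\|=\frac{\alpha_t}{N}\|F_1+F_2\|\le\frac{CX}{z},\qquad\text{so}\qquad X\le1+\frac{C\tau}{z}X .$$
Thus either $\tau\ge cz$ or $X\le2$. In the latter case, (9) gives $\alpha_t\le C/z$ in every $(k+1)$-open round of the window. Then (3) gives $1/(2B)\le C\tau/z$, so again $\tau\ge cz$.

*Step 6: Counting.* Let $k$ run through $2N+1,\,4N+3,\dots$. This produces at least $cK$ disjoint intervals $[t_{k-1},t_{k'})$. Hence $t_{K-1}\le T$ forces $T\ge cKz$ in case (a), and $T\ge cKz^{2/3}$ in case (b). Lemma 2(ii) and the definitions of $K$ and $z$ complete the proof. ∎

*Proof of Theorem 2.* We first show by induction that $u_{i,t}$, $r_{i,t}$, $\mu_{i,t}$ and $\|\xi_{i,t}\|$ do not depend on $i$. If this holds before round $t$, then $u_{i,t}$ is common to all nodes, and (2) gives
$$w_t=m_tq+\sum_{s<t}\pi_{t,s}(W)\,\xi_s$$
for a scalar $m_t$ and polynomials $\pi_{t,s}$. By orthogonality,
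$$r_{i,t}^2=m_t^2+\sum_{s<t}[\pi_{t,s}(W)^2]_{ii}\,\|\xi_{1,s}\|^2 .$$
Walk-regularity makes this independent of $i$, and so $\mu_{i,t}$ is too. The vector $b_t$ then has the same form as $w_t$. Thus $\|b_{i,t}\|$, and hence $\|\xi_{i,t}\|$, is independent of $i$. We now drop the index from $r_t$ and $\mu_t$.

We have $|m_t|\le r_t$, $\|\bar w_t\|\le r_t$ and $|m_{t+1}-m_t|\le y_t$. Taking expectations in (2) gives
$$|m_{t+1}-m_t+\rho m_t-\alpha_tz|\le B\sum_s|a_{t,s}|.\tag{11}$$

Assume $z\ge32B$ and $t_{K-1}\le T$. Consider the window $[o_k,o_{k+2})$, which contains $[t_k,t_{k+1})$. At both ends $r_t<2$, so (5) gives
$$Y\le5X/\sqrt\nu,\qquad \|\bar w_t\|\le8X,\qquad |m_t|\le2+\sqrt\tau\,Y.\tag{12}$$

For (b), sum (11) over the window and use (6) and (12):
$$\frac{zS}{2}\le4+\rho\tau\big(2+\sqrt\tau\,Y\big)\le BS\Big(8+4\rho\tau+\frac{15\rho\tau^{3/2}}{\sqrt\nu}\Big).$$
Thus $\tau\ge c\min\{z/\rho,\ (\nu z^2/\rho^2)^{1/3}\}$ for an absolute $c>0$.

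For (a), inequality (11) gives $|\alpha_t|\le\frac2z(y_t+\rho|m_t|)$. Since $\bar P_t=\alpha_t\mu_t\bar w_t$ and $\mu_tr_t\le B$,
$$\|\bar P_t\|\le\frac{2B}{z}\big(y_t+\rho\|\bar w_t\|\big).$$
Put $\kappa=(\sqrt{\tau/\nu}+\rho\tau)/z$. Summing and using (12) yields $X\le1+16B\kappa X$. If $\kappa\le1/(32B)$, then $X\le2$. Since $|m_t|<2$ in open rounds, (3) then gives
$$\frac1{2B}\le\frac2z\big(\sqrt\tau\,Y+2\rho\tau\big)\le20\kappa .$$
In every case $\kappa\ge1/(40B)$, so $\tau\ge c\min\{z/\rho,\ \nu z^2\}$.

The windows for $k=1,3,5,\dots$ with $k+2\le K-1$ are disjoint. Adding their lengths and applying Lemma 2(ii) proves both parts. ∎

**Remark (dimension).** Lemma 2 gives no useful bound on $n$. Another compressor satisfying Definition 1 gives an explicit dimension, by a device of [16]. Take $n=1$, and append to $V$ one new coordinate for each node and round. Let node $i$ in round $t$ add the error $\pm\eta^{-1/2}\|d^V_{i,t}\|$, with a fair independent sign, in its own new coordinate. Here $d^V_{i,t}$ is the $V$-part of its increment. The run then has exactly the inner products of (2). For this compressor, both lower bounds hold surely, with no bound on the weights, in dimension at most $K+N+NT$.

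## IV. A Held-Gradient Design under DC-DGD

The lower bound suggests evaluating gradients near consensus and then changing the disagreement slowly. The following memory schedule does both. Let
$$M=\Big\lceil\frac{20}{\delta\rho}+\Big(\frac{128\,\nu Z^2}{\delta^2\rho^2}\Big)^{1/3}\Big\rceil,\qquad M'=\Big\lceil\frac{2\log(5Z^2)}{\delta\rho}\Big\rceil .$$

---

**Algorithm 1:** DC-DGD with a Held Gradient.

**Initialization:**

1. Set $x_i=0$ at every node.

**Main Loop** (repeat for $\lceil8L\Delta/\epsilon^2\rceil$ periods):

2. Each node stores $v_i=\nabla f_i(x_i)$.
3. For $t=0,\dots,2M+M'-1$, let
$$\alpha_t=\frac{\max\{0,\min\{t,\,2M-t\}\}}{LM^2}.$$
Each node broadcasts $\mathcal C\big(-(Qx)_i-\alpha_tv_i\big)$ and adds this message to $x_i$.

---

The algorithm sends one compressed vector per node and round, as DC-DGD does. It evaluates only $O(L\Delta/\epsilon^2)$ gradients per node.

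*Proof of Theorem 3.* Put $\omega=1/\eta$. The margin gives $(1+\omega)(1-\lambda_N)\le2-\delta$. Hence $1+\omega\le2/\rho$ and $\nu\le1/\rho$.

We use a standard consequence of smoothness. Suppose $\bar x'=\bar x-\frac\alpha N\sum_i\nabla f_i(x_i)+\zeta$, where $0\le\alpha\le1/L$ and $\zeta$ has mean zero given $x$. Then, conditionally on $x$,
$$\mathbb Ef(\bar x')\le f(\bar x)-\frac\alpha2\|\nabla f(\bar x)\|^2+\frac{\alpha L^2}{2}\|x^\perp\|_N^2+\frac L2\mathbb E\|\zeta\|^2.\tag{13}$$
One round contributes at most $\nu\,\mathbb E\|d_t\|_N^2$ to the variance of the average.

*(a)* Take $\alpha=\delta\rho\epsilon/(16LD)$. Conditionally on $x_t$,
$$\mathbb E\|x_{t+1}^\perp\|_N^2\le\|x_t^\perp\|_N^2+2\langle x_t^\perp,d_t\rangle_N+(1+\omega)\|d_t\|_N^2 .$$
Young's inequality gives
$$
\begin{aligned}
2\langle x_t^\perp,d_t\rangle_N&\le-2\langle x_t,Qx_t\rangle_N+\frac{\delta\rho}{4}\|x_t^\perp\|_N^2+\frac{4\alpha^2D^2}{\delta\rho},\\
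(1+\omega)\|d_t\|_N^2&\le\Big(2-\frac\delta2\Big)\langle x_t,Qx_t\rangle_N+\frac{10\alpha^2D^2}{\delta\rho}.
\end{aligned}
$$
The expected squared disagreement therefore contracts by $1-\delta\rho/4$, up to an additive $14\alpha^2D^2/(\delta\rho)$. Hence
$$\mathbb E\|x_t^\perp\|_N^2\le\frac{56\alpha^2D^2}{(\delta\rho)^2}\le\frac{\epsilon^2}{4L^2}.$$

Next use the Lyapunov function of [1], namely $\mathcal L(x)=\frac12\langle x,Qx\rangle_N+\frac\alpha N\sum_if_i(x_i)$. Its gradient at $x_t$ with respect to $\langle\cdot,\cdot\rangle_N$ is $-d_t$. Since $(1+\omega)(1-\lambda_N+\alpha L)\le2-\delta/2$, its expectation decreases by at least $\frac\delta4\mathbb E\|d_t\|_N^2$ in round $t$. Moreover,
$$\mathcal L(x)\ge\frac\rho2\|x^\perp\|_N^2+\alpha f(\bar x)-\alpha D\|x^\perp\|_N\ge\alpha\min f-\frac{\alpha^2D^2}{2\rho}.$$
Therefore
$$L\nu\sum_t\mathbb E\|d_t\|_N^2\le\frac{4L}{\delta\rho}\Big(\alpha\Delta+\frac{\alpha^2D^2}{2\rho}\Big)=\frac{\epsilon\Delta}{4D}+\frac{\delta\epsilon^2}{128L}\le\Delta .$$
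Summing (13) bounds the average of $\mathbb E\|\nabla f(\bar x_t)\|^2$ by $3\Delta/(\alpha T)+\epsilon^2/4$. Thus $T=\lceil4\Delta/(\alpha\epsilon^2)\rceil$ suffices.

*(b)* Condition on the start of a period of Algorithm 1, and count time from there. Let $h=Q^+v$, where $Q^+$ is the pseudoinverse, so that $\|h\|_N\le D/\rho$. Define
$$e_t=x_t^\perp+\alpha_th,\qquad \mathcal E_t=\langle e_t,Qe_t\rangle_N .$$
At both ends of the period, $e_t=x_t^\perp$. If $\varepsilon_t$ denotes the compression error, then
$$\|d_t\|_N^2=\|Qe_t\|_N^2+\alpha_t^2\|\bar v\|^2,\qquad e_{t+1}=We_t+(\alpha_{t+1}-\alpha_t)h+\varepsilon_t^\perp .$$

Expand $\mathcal E_{t+1}$. The terms from $We_t$ and from the error together contribute at most $\mathcal E_t-\delta\|Qe_t\|_N^2+2\alpha_t^2\|\bar v\|^2$ in conditional expectation. The cross term with $h$ is at most $2|\alpha_{t+1}-\alpha_t|\,\|Qe_t\|_N\|h\|_N$. By Young's inequality,
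$$\mathbb E\mathcal E_{t+1}\le\mathbb E\mathcal E_t-\frac\delta2\mathbb E\|Qe_t\|_N^2+\frac{4D^2}{\delta\rho^2}(\alpha_{t+1}-\alpha_t)^2+2\alpha_t^2\|\bar v\|^2.\tag{14}$$
The schedule satisfies
$$\sum_t\alpha_t=\frac1L,\qquad \sum_t\alpha_t^2\le\frac1{L^2M},\qquad \sum_t(\alpha_{t+1}-\alpha_t)^2=\frac{2}{L^2M^3}.$$
Summing (14) and using the choice of $M$ gives
$$
L^2\nu\sum_t\mathbb E\|d_t\|_N^2
\le\frac{2L^2\mathcal E_0}{\delta\rho}+\frac{16\nu D^2}{\delta^2\rho^2M^3}+\frac{5\|\bar v\|^2}{\delta\rho M}
\le\frac{2L^2\mathcal E_0}{\delta\rho}+\frac{\epsilon^2}{8}+\frac{\|\bar v\|^2}{4}.
$$

Over the whole period, the average takes one step of size $1/L$, perturbed by a sum of martingale differences. We have $\|x_0^\perp\|_N^2\le\mathcal E_0/\rho$ and $\|\bar v\|^2\le2\|\nabla f(\bar x_0)\|^2+2L^2\mathcal E_0/\rho$. Hence (13) gives
$$2L\big(\mathbb Ef(\bar x_{2M+M'})-f(\bar x_0)\big)\le-\frac12\|\nabla f(\bar x_0)\|^2+\frac{4L^2\mathcal E_0}{\delta\rho}+\frac{\epsilon^2}{8}.\tag{15}$$

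We claim that, in full expectation, every period starts with
$$\mathbb E\mathcal E_0\le\mathcal E_*:=\frac{\delta\rho\epsilon^2}{32L^2}.$$
This holds initially. If it holds for one period, then (14) and $M\ge20/(\delta\rho)$ give
$$\mathbb E\mathcal E_{2M}\le\mathcal E_*+\frac{8D^2}{\delta\rho^2L^2M^3}+\frac{2D^2}{L^2M}\le5Z^2\mathcal E_* .$$
Since $\|Qe_t\|_N^2\ge\rho\,\mathcal E_t$, each of the remaining $M'$ rounds contracts this expectation by $1-\delta\rho/2$. This proves the claim.

The last two terms in (15) thus total at most $\epsilon^2/4$ in expectation. Summing over the $\lceil8L\Delta/\epsilon^2\rceil$ periods shows that $\mathbb E\|\nabla f(\bar x)\|^2$, averaged over their starting points, is at most $\epsilon^2$. Each period has $2M+M'$ rounds, which gives the stated bound.

*(c)* Alternate one step of size $1/L$ with $\lceil\log(3Z)/(1-\beta)\rceil$ steps of size zero. If $\|x^\perp\|_N\le\epsilon/(2L)$ before a gradient step, it is at most $3D/(2L)$ afterwards. The zero steps restore the first bound without moving the average. By (13), each period decreases $f(\bar x)$ by at least $(\|\nabla f(\bar x)\|^2-\epsilon^2/4)/(2L)$. Hence $\lceil3L\Delta/\epsilon^2\rceil$ periods suffice. ∎

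## V. Conclusion

We determined the best dimension-free non-convex rates of sparsified DC-DGD on every connected network, for $D^2\ge L\Delta$ and any fixed finite SNR above the threshold of [1]. They are $T^{-2/3}$ with nonnegative step-sizes and $T^{-3/4}$ with nonnegative gradient memory, whereas lossless DGD attains $O(\log T/T)$. Self-noise-reduction protects a schedule under which the disagreement changes slowly, but it does not protect a rapid return to consensus.

The lower bounds leave open signed gradient memory, node-dependent schedules, masks correlated across nodes, the ternary and hybrid compressors of [1], and convex objectives.
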